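\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\grad}{\mathrm{grad}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\ind}{\mathbf{1}}

\title{On the convergence of graph Laplacians with a degenerate divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A smooth divergence $D$ on a compact manifold $\M$ induces the tensor $g_x=\frac12\mathrm{Hess}_x D(x,\cdot)$. Xu proved that graph Laplacians built from $D$ converge pointwise if $D$ is symmetric and $g$ is positive definite. We show that both hypotheses can be replaced by the condition that $D(x,y)$ is bounded below by some power of the distance from $x$ to $y$, and that no lower bound decaying faster than every power is sufficient. At a degenerate point the normalization changes, and the limit diffuses only along $\ker g_x$. For symmetric $D$ we also prove spectral convergence for several kinds of degeneracy. The limit may collapse a degenerate submanifold to a point, or it may be a sub-Laplacian. As an application, we treat the Sinkhorn divergence between systems of particles that are allowed to collide.
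\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation}
Spectral methods for manifold learning need only a way to compare two data points. If the data are probability measures parametrized by an $m$-dimensional manifold $\M$, the comparison is often made with a divergence $D$. Xu \cite[Theorem 3.1]{xu} showed that the graph Laplacian $L^{(\eps,N)}$ with weights $h(D(x_i,x_j)/\eps)$ then behaves as it does for Euclidean data. If $\eps_N\to0$ slowly enough, then almost surely
\begin{equation}\label{eq:xu}
\frac{L^{(\eps_N,N)}f(x)}{N\eps_N^{m/2+1}}\to\frac{m_2}{2}\Big(P\Delta_gf-2g(\grad_gf,\grad_gP)\Big)(x).
\end{equation}
Here $g_x=\frac12\mathrm{Hess}_xD(x,\cdot)$, $P$ is the sampling density with respect to $dV_g$, and $m_2$ is a moment of $h$. The theorem assumes that $D$ is symmetric and that $g$ is positive definite. Together these give the estimate $|D-d_g^2|\le Cd_g^4$ on which the proof rests.

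Positive definiteness fails in simple models. When an atom splits into two particles at distance $t$ with the same barycenter, the Sinkhorn divergence grows like $t^4$, so $g$ vanishes in that direction. The particle model of \cite{xu} excludes such collisions. Degenerate Fisher information is likewise typical of mixtures and neural networks \cite{watanabe}. At such a point there is no Laplace--Beltrami operator, and the right-hand side of \eqref{eq:xu} has no meaning. The graph Laplacian is still defined. Does it converge, and to what?

\subsection{Contributions}
We say that $D$ has \emph{finite type} at $x$ if $D(x,y)\ge c\,d_0(x,y)^K$ near $x$ for some $K$, where $d_0$ is any Riemannian distance. Non-degeneracy is the case $K=2$, and every real-analytic divergence has finite type at every point.

Our main result, Theorem \ref{thm:pointwise}, is that finite type alone gives pointwise convergence. Symmetry is not needed. There is a normalization $s(\eps)=\eps^\kappa\log^j(1/\eps)$, determined by finitely many derivatives of $D(x,\cdot)$ at $x$, for which $L^{(\eps_N,N)}f(x)/(Ns(\eps_N))$ converges almost surely to a non-zero differential expression in $f$ of order at most two. We compute the limit for $K=2$ and $K=4$, and recover \eqref{eq:xu} as a special case. Proposition \ref{prop:sharp} shows that no lower bound decaying faster than every power can replace finite type, even for symmetric $D$.

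Next we study the spectrum of the unnormalized graph Laplacian of a symmetric divergence. Theorem \ref{thm:spectral} gives two-sided asymptotic bounds on the eigenvalues with no assumption on $g$. The bounds coincide in dimension one, for analytic divergences on surfaces, and for a class of degeneracies along submanifolds in every dimension. This includes the non-degenerate case, where spectral convergence was anticipated in \cite{xu}. Theorem \ref{thm:subriem} treats divergences that are degenerate everywhere, for which the limit is a sub-Laplacian.

Finally, we show that the Sinkhorn divergence in the particle model of \cite{xu} has type $4$ when collisions are allowed, and we identify $\ker g$.

Section \ref{sec:prelim} contains definitions and related work. The convergence results are stated in Section \ref{sec:conv} and proved in Appendix \ref{app}. Section \ref{sec:sink} treats Sinkhorn divergences, Section \ref{sec:examples} gives examples, and Section \ref{sec:concl} lists what remains open.

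\section{Preliminaries}\label{sec:prelim}
Table \ref{tab} collects our notation. The positive constants $c,C$ may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. Where $g$ is positive definite, we set $\Delta_g=-\mathrm{div}_g\,\grad_g$.

\begin{table}[ht]
\centering
\caption{Notation and standing assumptions.}\label{tab}
\begin{tabular}{|c|l|}
\hline
$\M$ & smooth, compact, connected manifold without boundary, of dimension $m\ge1$\\
$g_0,\ d_0,\ dV_0$ & an auxiliary Riemannian metric, its distance and its volume\\
$h,\ D$ & kernel and divergence, always satisfying Assumptions \ref{as:h} and \ref{as:D}\\
$x_1,x_2,\dots$ & i.i.d.\ samples from a probability measure $\mu$ on $\M$\\
$\mu_N$ & empirical measure of $x_1,\dots,x_N$\\
$\Sigma,\ \Sigma_\delta$ & the set where $g$ is singular, and its $\delta$-neighborhood for $d_0$\\
$\rho,\ P$ & density of $\mu$ in a chart, and with respect to $dV_g$ on $\M\setminus\Sigma$\\
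\hline
\end{tabular}
\end{table}

\subsection{Construction of the graph Laplacian}

\begin{assumption}[The kernel]\label{as:h}
The function $h\colon[0,\infty)\to[0,\infty)$ is continuous and not identically zero. It is $C^1$ on $(0,\infty)$, with $h(t)+|h'(t)|\le Ce^{-ct}$.
\end{assumption}

\begin{assumption}[The divergence]\label{as:D}
The function $D\colon\M\times\M\to[0,\infty)$ is continuous, vanishes exactly on the diagonal, and is smooth near the diagonal.
\end{assumption}

Assumption \ref{as:D} is that of \cite{xu} with symmetry and non-degeneracy deleted. Since $D(x,\cdot)$ is minimal at $x$, the tensor $g_x:=\frac12\mathrm{Hess}_xD(x,\cdot)$ is well defined, smooth in $x$ and positive semidefinite.

\begin{definition}[Graph Laplacian]
For $\eps>0$ and $f\colon\M\to\R$, let
\[
L^{(\eps,N)}f(x):=\sum_{i=1}^Nh\Big(\frac{D(x,x_i)}{\eps}\Big)\big(f(x)-f(x_i)\big).
\]
Restricting $f$ and $x$ to the sample gives the unnormalized graph Laplacian $\mathcal L^{(\eps,N)}\in\R^{N\times N}$. We write $m_2:=\int_{\R^m}v_1^2h(|v|^2)\,dv$.
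\end{definition}

\begin{definition}[Finite type]
Let $K\ge2$ be an integer. We say that $D$ has \emph{type $K$ at $x$} if there is $c>0$ such that $D(x,y)\ge c\,d_0(x,y)^K$ for all $y$ near $x$. It has \emph{finite type at $x$} if this holds for some $K$.
\end{definition}

No uniformity in $x$ is required. Type $2$ at $x$ is equivalent to $x\notin\Sigma$. If $D(x,\cdot)$ is real analytic in some chart around $x$, then $D$ has finite type at $x$ by the \L ojasiewicz inequality \cite{bm}.

\subsection{Sinkhorn divergences}
Fix $\beta>0$ and let $k_\beta(z,z'):=e^{-|z-z'|^2/\beta}$. For compactly supported probability measures $\nu,\nu'$ on $\R^d$, the entropic transport cost has the dual form
\begin{equation}\label{eq:dual}
\OT_\beta(\nu,\nu')=\sup_{\varphi,\psi}\int\varphi\,d\nu+\int\psi\,d\nu'-\beta\iint\Big(e^{(\varphi(z)+\psi(z'))/\beta}k_\beta(z,z')-1\Big)d\nu(z)\,d\nu'(z'),
\end{equation}
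where $\varphi,\psi$ range over continuous functions. The Sinkhorn divergence
\[
S_\beta(\nu,\nu'):=\OT_\beta(\nu,\nu')-\tfrac12\OT_\beta(\nu,\nu)-\tfrac12\OT_\beta(\nu',\nu')
\]
is symmetric and non-negative, and it vanishes only when $\nu=\nu'$. For $\nu'=\nu$ the supremum is attained at a pair $\varphi=\psi=\varphi_\nu$ with
\begin{equation}\label{eq:self}
e^{-\varphi_\nu/\beta}=\int k_\beta(\cdot,z)e^{\varphi_\nu(z)/\beta}d\nu(z),\qquad \OT_\beta(\nu,\nu)=2\int\varphi_\nu\,d\nu.
\end{equation}
These facts can be found in \cite{feydy}.

\subsection{Related work}
Pointwise convergence on submanifolds of Euclidean space goes back to \cite{bn,cl,hal}, and at a non-degenerate point our bandwidth condition is that of \cite{hal}. Extensions cover norms \cite{kileel}, metrics with smooth square \cite{xs}, Finsler distances \cite{finsler} and symmetric divergences \cite{xu}. That the limit is determined by the first two moments of the kernel is the principle behind \cite{thj,bs}, which allow asymmetric kernels. In these works the neighborhoods of a point shrink at the same rate in all directions. That is the property which fails when $g_x$ is singular. Our formula for asymmetric non-degenerate $D$ is close to \cite{thj,bs} and to the Laplace expansion of \cite{lv}. The degenerate case is the new part.

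Graph Laplacians near boundaries, intersections and isolated singularities are studied in \cite{bqwz,pal}. Power-logarithm asymptotics for integrals with a degenerate analytic phase are classical \cite{agv}, and Watanabe \cite{watanabe} brought them into statistics. We use them in the form proved by Comte, Lion and Rolin \cite{clr}.

For spectral convergence in the Euclidean setting, with rates, see \cite{cgt,glv}. Divol \cite{divol} compares the empirical and population spectra at a common bandwidth on a large class of metric measure spaces, and Bungert and Slep\v cev \cite{bsl} treat intersecting manifolds. Lebeau and Michel \cite{lm} analyze continuum random walks driven by hypoelliptic vector fields. Our spectral proofs follow the variational scheme of Garc\'ia Trillos and Slep\v cev \cite{gts}, with a transport map as in \cite{cgt} and difference quotients as in \cite{bbm}. The additional work lies in handling the degeneracy of $g$. We know of no earlier convergence theorem for general divergences with singular Hessian.

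\section{Moments of divergence balls and convergence of the graph Laplacian}\label{sec:conv}

\subsection{Pointwise convergence}
Fix $x\in\M$ and a chart $y=(y_1,\dots,y_m)$ centered at $x$. For small $t$, the ball $B_t:=\{y:D(x,y)\le t\}$ lies in the chart. When $g_x$ is singular, $B_t$ may be thin, curved and branched, so we do not compare it with a geodesic ball. We only need its first two moments.

\begin{proposition}\label{prop:moments}
Suppose that $D$ has type $K$ at $x$. There are a rational number $\kappa>0$ and an integer $j\ge0$ such that, with $s(t):=t^\kappa\log^j(1/t)$, the limits
\begin{equation}\label{eq:ab}
a:=\lim_{t\to0}\frac1{2s(t)}\int_{B_t}yy^\top dy,\qquad b:=-\lim_{t\to0}\frac1{s(t)}\int_{B_t}y\,dy
\end{equation}
exist and are not both zero. The data $\kappa,j,a,b$ depend only on the Taylor polynomial of $D(x,\cdot)$ at $x$ of degree $K(m+3)$. We always have $\kappa\le m/2+1$. If $k:=\dim\ker g_x\ge1$, then
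\[
\kappa\le\frac{2m-k+2}{4}<\frac m2+1\qquad\text{and}\qquad\mathrm{range}(a)\subset\ker g_x .
\]
\end{proposition}

The idea is that finite type lets us replace $D(x,\cdot)$ by a polynomial, with an error too small to affect \eqref{eq:ab}. The moments then become volumes of semialgebraic sets. Our main theorem follows.

\begin{theorem}\label{thm:pointwise}
Suppose that $D$ has finite type at $x$, and let $s,\kappa,a,b$ be as in Proposition \ref{prop:moments}. Let $f\in C^2(\M)$, and let $\mu$ have a $C^1$ density $\rho$ in the chart. If $\eps_N\to0$ and $Ns(\eps_N)/\log N\to\infty$, then almost surely
\begin{equation}\label{eq:main}
\frac{L^{(\eps_N,N)}f(x)}{Ns(\eps_N)}\to M_\kappa\Big(\rho\,\big(b\cdot\nabla f-\mathrm{tr}(a\nabla^2f)\big)-2\,\nabla f\cdot a\nabla\rho\Big)(x),
\end{equation}
where $M_\kappa:=\kappa\int_0^\infty h(t)t^{\kappa-1}dt>0$.
\end{theorem}

If $\rho(x)>0$, the limit is non-zero for some smooth $f$. Hence $\kappa$ and $j$ are unique and do not depend on the chart. At a point of $\Sigma$, the left-hand side of \eqref{eq:xu} diverges for such an $f$. Section \ref{sec:exotic} shows that both $j>0$ and $a=0$ occur.

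For the two lowest types the limit is explicit. Call a chart $y=(v,w)\in\R^k\times\R^{m-k}$ centered at $x$ \emph{adapted} if $\ker g_x=\{w=0\}$. We give the variables $v$ weight $1$ and the variables $w$ weight $2$.

\begin{proposition}\label{prop:explicit}
Work in the setting of Theorem \ref{thm:pointwise}.
\begin{enumerate}
\item Suppose that $g_x$ is positive definite. Define the symmetric trilinear form $T$ by $D(x,\exp_xv)=|v|^2+\frac16T(v,v,v)+O(|v|^4)$, where $\exp$ and $|\cdot|$ refer to $g$. Then $s(\eps)=\eps^{m/2+1}$ and, for an orthonormal basis $(e_i)$, the limit in \eqref{eq:main} is
\[
\frac{m_2}2\Big(P\Delta_gf-2g(\grad_gf,\grad_gP)+\frac P2\sum_{i=1}^mT(e_i,e_i,\grad_gf)\Big)(x).
\]
\item Suppose that $D$ has type $4$ at $x$ and $k=\dim\ker g_x\ge1$. In an adapted chart, let $\phi_0$ and $\phi_1$ be the parts of weight $4$ and $5$ of the Taylor series of $D(x,\cdot)$. Then $s(\eps)=\eps^{(2m-k+2)/4}$ and the limit in \eqref{eq:main} is
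\begin{equation}\label{eq:quartic}
-\int_{\R^m}\Big(h(\phi_0)\,\Lambda+\rho\,h'(\phi_0)\,\phi_1\,\nabla_vf\cdot v\Big)dv\,dw .
\end{equation}
Here $\Lambda(v,w):=\rho\,\nabla_wf\cdot w+\frac\rho2\,v\cdot\nabla_v^2f\,v+(\nabla_vf\cdot v)(\nabla_v\rho\cdot v)$, and $\rho$, $f$ and their derivatives are evaluated at $x$.
\end{enumerate}
\end{proposition}

\begin{remark}
Theorem 3.1 of \cite{xu} is a special case. Under its hypotheses $T=0$ by \cite[Proposition 3.1]{xu}, so part 1 gives \eqref{eq:xu}. Its bandwidth condition $\eps_N=\Omega(N^{-1/(m+2+\alpha)})$ implies $Ns(\eps_N)\ge cN^{1/2}$. Its regularity assumptions on $h$, $f$ and $P$ are also stronger than ours.
\end{remark}

The polynomial lower bound cannot be relaxed.

\begin{proposition}\label{prop:sharp}
Let $h(0)>0$, and let $\omega\ge0$ satisfy $\omega(t)=O(t^n)$ as $t\to0^+$ for every $n$. There is a smooth symmetric divergence $D$ on $\R/2\pi\mathbb Z$, with $\Sigma=\{0\}$ and $D(0,y)\ge\omega(|y|)$ for small $y\neq0$, that has the following property. Let $\mu$ be uniform, let $\eps_N=N^{-\alpha}$ with $\alpha>0$, and let $s_N$ be any positive numbers. If $L^{(\eps_N,N)}f(0)/(Ns_N)$ has a finite almost sure limit for every smooth $f$, then all these limits are zero.
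\end{proposition}

\subsection{Spectral convergence}
The normalization in Theorem \ref{thm:pointwise} varies with $x$, so that theorem does not say how the spectrum behaves. We study this question in the following setting.

\begin{assumption}[Spectral setting]\label{as:spec}
The divergence $D$ is symmetric, $h(0)>0$, and $\mu$ has a continuous positive density with respect to $dV_0$. Moreover $\eps_N\to0$ and $N\eps_N^{m/2}/\log N\to\infty$.
\end{assumption}

For a quadratic form $\En$ on a space $\V\subset L^2(\mu)$ and $i\ge0$, let
\[
\lambda_i(\V):=\inf_{\substack{U\subset\V\\ \dim U=i+1}}\ \max_{u\in U\setminus\{0\}}\frac{\En(u)}{\|u\|^2_{L^2(\mu)}},\qquad\inf\emptyset:=\infty.
\]
Eigenvalues of matrices are also listed in increasing order, starting from $i=0$. We identify a function $u_N$ on the sample with $\bar u_N:=u_N\circ T_N\in L^2(\mu)$, where the map $T_N$ of Lemma \ref{lem:transport} sends each point of $\M$ to a nearby sample. A sequence of symmetric matrices \emph{converges spectrally} to $(\En,\V)$ if the following holds for each $i$. The $i$th eigenvalues tend to $\lambda_i(\V)$. If this number is finite, every sequence of $i$th eigenvectors, normalized in $L^2(\mu_N)$, is precompact in $L^2(\mu)$, and its limit points are eigenfunctions of $(\En,\V)$ for $\lambda_i(\V)$.

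Our first limiting form is
\begin{equation}\label{eq:form}
\begin{gathered}
\En(u):=\int_{\M\setminus\Sigma}|\grad_gu|_g^2\,P^2\,dV_g,\\
\V:=\{u\in H^1(\M):du=0\text{ a.e.\ on }\Sigma,\ \En(u)<\infty\}.
\end{gathered}
\end{equation}
Away from $\Sigma$, it is the form in $L^2(\mu)$ of the operator in parentheses in \eqref{eq:xu}. In a chart its integrand is $\rho^2(\det g)^{-1/2}\,\nabla u\cdot g^{-1}\nabla u$, so its coefficients blow up at $\Sigma$. Since $g\le Cg_0$, we have $\En(u)\ge c\int|du|_{g_0}^2dV_0$ on $\V$. Thus $\V$ is a Hilbert space for the norm $(\En(u)+\|u\|_{L^2(\mu)}^2)^{1/2}$, and it embeds compactly in $L^2(\mu)$. Let $\V_0\subset\V$ be the closure of the smooth functions that are locally constant near $\Sigma$.

\begin{theorem}\label{thm:spectral}
Under Assumption \ref{as:spec}, let $\lambda_i^N$ be the eigenvalues of $\frac{2}{m_2N\eps_N^{m/2+1}}\mathcal L^{(\eps_N,N)}$. Almost surely, for every $i$,
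\begin{equation}\label{eq:sandwich}
\lambda_i(\V)\le\liminf_{N\to\infty}\lambda_i^N\le\limsup_{N\to\infty}\lambda_i^N\le\lambda_i(\V_0).
\end{equation}
If $\V_0=\V$, these matrices almost surely converge spectrally to $(\En,\V)$. We have $\V_0=\V$ in each of the following cases:
\begin{enumerate}
\item[(a)] $m=1$;
\item[(b)] $m=2$ and $\mu(\Sigma_\delta)=O(\delta)$ as $\delta\to0$;
\item[(c)] $\Sigma$ is a finite, possibly empty, disjoint union of compact connected submanifolds without boundary, each with a tubular neighborhood on which
\begin{equation}\label{eq:tube}
g\asymp|d\xi|^2+|y|^{2l}|dy|^2\qquad\text{for some integer }l\ge1.
\end{equation}
Here $\xi$ are local coordinates on the submanifold, and $y\in\R^k$, $k\ge1$, are orthonormal coordinates on the fibers.
\end{enumerate}
In case (c), every $u\in\V$ has a constant trace on each component of $\Sigma$, in the sense of radial limits in $L^2$.
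\end{theorem}

The bounds in \eqref{eq:sandwich} are positive and finite for $i\ge1$ as soon as $\Sigma\ne\M$. So the normalization of \cite{xu} remains the right one for the eigenvalues, although it fails pointwise on $\Sigma$. If $D$ is real analytic on a surface and $\Sigma\ne\M$, then $\Sigma$ is a finite union of points and $C^1$ arcs, and (b) applies.

If $\Sigma=\M$, then \eqref{eq:sandwich} says that $\lambda_1^N\to\infty$, and another normalization is needed. Suppose that $D\ge c\,d_0^4$ on $\M\times\M$ and that $H:=\ker g$ has constant dimension $k\ge1$. For a covector $\zeta$ at $x$ set
\[
A_x(\zeta):=\rho(x)\int_{\R^m}h(\phi_0(v,w))\,\zeta(v,0)^2\,dv\,dw,
\]
computed in a chart adapted at $x$. Formula \eqref{eq:quartic}, applied to $-(f-f(x))^2$ with $df_x=\zeta$, shows that the choice of chart is irrelevant. The form $A_x$ is positive definite in $\zeta|_{H_x}$. Let $\V_H$ be the space of $u\in L^2(\mu)$ such that $Xu\in L^2(\mu)$ for every smooth section $X$ of $H$, and put $\En_H(u):=\int A_x(du_x)\,d\mu(x)$.

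\begin{theorem}\label{thm:subriem}
Under Assumption \ref{as:spec}, suppose that $D\ge c\,d_0^4$ and that $H=\ker g$ has constant dimension $k\ge1$. Suppose also that the sections of $H$ and their iterated Lie brackets span every tangent space. Let $\kappa=(2m-k+2)/4$. Then $\frac2{N\eps_N^\kappa}\mathcal L^{(\eps_N,N)}$ almost surely converges spectrally to $(\En_H,\V_H)$.
\end{theorem}

\section{Application to Sinkhorn divergences}\label{sec:sink}
We take the particle model of \cite{xu} and drop the requirement that the particles be distinct.

\begin{assumption}[Particles that may collide]\label{as:part}
Let $\iota=(\iota_1,\dots,\iota_n)\colon\M\to(\R^d)^n$ be a smooth immersion, and let $p_1,\dots,p_n>0$ have sum $1$. Suppose that $F(x):=\sum_ip_i\delta_{\iota_i(x)}$ is injective, and set $D(x,y):=S_\beta(F(x),F(y))$.
\end{assumption}

\subsection{Regularity}

\begin{lemma}
Under Assumption \ref{as:part}, $D$ is smooth on $\M\times\M$, and so it satisfies Assumption \ref{as:D}.
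\end{lemma}

\begin{proof}
We check that the argument of \cite[Lemma 4.1]{xu} tolerates collisions. For $z,z'\in(\R^d)^n$, maximize
\[
\sum_ip_i(\varphi_i+\psi_i)-\beta\sum_{i,l}p_ip_l\Big(e^{(\varphi_i+\psi_l)/\beta}k_\beta(z_i,z_l')-1\Big)
\]
over $\varphi,\psi\in\R^n$. We may impose $\varphi_1=0$. On this subspace the objective tends to $-\infty$ at infinity and has a negative definite Hessian. By the implicit function theorem, the maximum is smooth in $(z,z')$. At the maximizer, $e^{-\varphi_i/\beta}=\sum_lp_le^{\psi_l/\beta}k_\beta(z_i,z_l')$. Hence $z_i=z_{i'}$ implies $\varphi_i=\varphi_{i'}$, and the same holds for $\psi$. The maximizer therefore extends to a pair of continuous functions on $\R^d$, and the maximum equals \eqref{eq:dual}.
\end{proof}

\subsection{Degeneracy}
To bound $D$ from below, we show that $S_\beta$ controls differences of moments. The proof uses the Hilbert space embedding of \cite{feydy,lavenant}.

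\begin{lemma}\label{lem:moment}
For each ball in $\R^d$ and each polynomial $q$, there is $C$ such that
\[
\Big|\int q\,d(\nu-\nu')\Big|^2\le C\,S_\beta(\nu,\nu')
\]
for all finitely supported probability measures $\nu,\nu'$ on the ball.
\end{lemma}

\begin{proof}
Let $\Hk$ be the reproducing kernel Hilbert space of $k_\beta$ on $\R^d$. Put $e_\nu:=e^{-\varphi_\nu/\beta}$ and $\alpha_\nu:=\nu/e_\nu$. By \eqref{eq:self}, $e_\nu\in\Hk$ and $\langle\psi,e_\nu\rangle_\Hk=\int\psi\,d\alpha_\nu$ for $\psi\in\Hk$. In particular $\|e_\nu\|_\Hk^2=\iint k_\beta\,d\alpha_\nu d\alpha_\nu=1$. As $k_\beta\ge c$ on the ball, the mass of $\alpha_\nu$ is at most $C$. Testing \eqref{eq:dual} with $(\varphi_\nu,\varphi_{\nu'})$ gives
\[
S_\beta(\nu,\nu')\ge\beta\big(1-\langle e_\nu,e_{\nu'}\rangle_\Hk\big)=\tfrac\beta2\|e_\nu-e_{\nu'}\|_\Hk^2 .
\]
The function $q\,k_\beta(\cdot,z)$ is a finite combination of the derivatives $\partial_z^\gamma k_\beta(\cdot,z)\in\Hk$, with coefficients bounded for $z$ in the ball. Hence $\|qe_\nu\|_\Hk\le C$. The claim now follows from $\|\cdot\|_\infty\le\|\cdot\|_\Hk$ and the identity
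\[
\int q\,d(\nu-\nu')=\langle qe_\nu,e_\nu-e_{\nu'}\rangle_\Hk+\int q\,(e_\nu-e_{\nu'})\,d\alpha_{\nu'} .\qedhere
\]
\end{proof}

The next result is a counterpart of the fourth-order behavior of overfitted mixtures found by Chen \cite{chen}.

\begin{proposition}\label{prop:sink}
Under Assumption \ref{as:part}, $D$ has type $4$ at every $x\in\M$. If $Z$ is the support of $F(x)$, then
\[
\ker g_x=\Big\{v\in T_x\M:\sum_{i:\,\iota_i(x)=z}p_i\,d\iota_i(v)=0\ \text{ for every }z\in Z\Big\}.
\]
Thus Theorem \ref{thm:pointwise} applies at every point, with the limit given by Proposition \ref{prop:explicit}.
\end{proposition}

\begin{proof}
Let $q:=\prod_{z\in Z}|\cdot-z|^2$. Then $\int q\,dF(x)=0$. For $y$ near $x$, since $\iota$ is an immersion,
\[
\int q\,dF(y)\ge c\sum_i|\iota_i(y)-\iota_i(x)|^2\ge c\,d_0(x,y)^2.
\]
Lemma \ref{lem:moment} gives $D(x,y)\ge c\,d_0(x,y)^4$.

Next, apply that lemma along a curve through $x$ with velocity $v$. For every polynomial $q$ we get
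\[
\Big|\sum_ip_i\nabla q(\iota_i(x))\cdot d\iota_i(v)\Big|^2\le C_q\,g_x(v,v).
\]
The gradient of $q$ can be prescribed freely on $Z$, which proves the inclusion ``$\subset$''. Conversely, let $v$ belong to the right-hand side, and let $\nu_t$ be the image of the curve under $F$. On a large ball, $t\mapsto\nu_t$ is continuously differentiable in the weak-$*$ topology of $(C^1)^*$, and $\dot\nu_0=0$. For such curves, $S_\beta(\nu_0,\nu_t)/t^2$ converges to a quadratic form in $\dot\nu_0$ \cite{lavenant} (see also \cite[Section 4.2]{xu}). Hence $g_x(v,v)=0$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Two colliding particles}
Let $X\subset\R^d$ be a compact connected submanifold without boundary, of positive dimension, and let $p\in(0,1/2)$. Take $\M=X\times X$ and $F(z_1,z_2)=p\delta_{z_1}+(1-p)\delta_{z_2}$. Assumption \ref{as:part} holds, and by Proposition \ref{prop:sink}, $\Sigma$ is the collision set $\{z_1=z_2\}$.

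\textbf{Pointwise limit.}
Suppose that $X$ is a curve containing a straight segment, and that $x$ is a collision at the midpoint $0$ of the segment. Use the separation $v=z_1-z_2$ and the barycenter $w$ as coordinates, and put $\sigma:=p(1-p)$. The couplings of $\nu=F(v,w)$ with itself arise by adding $t$ to the diagonal entries of $\nu\otimes\nu$ and $-t$ to the other two. Such a coupling has transport cost $2\sigma v^2-2tv^2$ and relative entropy $t^2/(2\sigma^2)+O(|t|^3)$. By the primal form of \eqref{eq:dual}, $\OT_\beta(\nu,\nu)$ is the minimum of the cost plus $\beta$ times the entropy, which is $2\sigma v^2-2\sigma^2v^4/\beta+O(v^6)$. Since $\OT_\beta(\delta_0,\nu)=w^2+\sigma v^2$,
\[
D(x,(v,w))=w^2+\sigma^2v^4/\beta+O(v^6).
\]
By Proposition \ref{prop:explicit}, the normalization is $\eps^{5/4}$ instead of $\eps^2$, and
\[
\frac{L^{(\eps_N,N)}f(x)}{N\eps_N^{5/4}}\to-\frac{\beta^{3/4}}{2\sigma^{3/2}}\Big(\int_{\R^2}v^2h(v^4+w^2)\,dv\,dw\Big)\big(\rho\,\partial_v^2f+2\,\partial_v\rho\,\partial_vf\big)(x).
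\]
The direction in which the two particles move together does not appear in the limit.

\textbf{Spectral limit.}
For general $X$, parametrize a neighborhood of $\Sigma$ by $z_1=\exp_\xi((1-p)y)$ and $z_2=\exp_\xi(-py)$, where $\xi\in X$ and $y\in T_\xi X$. We verify \eqref{eq:tube} with $l=1$. The smooth non-negative functions $g(\partial_{y_i},\partial_{y_i})$ vanish at $y=0$ by Proposition \ref{prop:sink}. They are therefore $O(|y|^2)$, which gives the upper bound.

For the lower bound, note that $F$ has mean $\bar z=\xi+O(|y|^2)$ and covariance $\sigma zz^\top$, where $z:=z_1-z_2=y+O(|y|^2)$. Both remainders are smooth. By Lemma \ref{lem:moment}, $|d\bar z|+|d(zz^\top)|\le C\sqrt g$. As $|d(zz^\top)|\ge|z||dz|$, for small $y$ we obtain
\[
|y||dy|\le C\sqrt g+C|y|^2|d\xi|,\qquad|d\xi|\le C\sqrt g+C|y||dy|,
\]
and the lower bound follows.

So Theorem \ref{thm:spectral}(c) gives spectral convergence, and every limiting eigenfunction has a constant trace on $\Sigma$. In the limit, the eigenvector embedding collapses all collisions to one point, although the measures $\delta_\xi$, $\xi\in X$, are distinct.

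\subsection{Logarithms, first-order limits and sub-Laplacians}\label{sec:exotic}
In the first two examples, $D$ is a symmetric divergence on a surface, given by the stated formula near the origin of a chart, and $x=0$.

\textbf{A logarithm.}
Let $D(y,y')=\phi(y-y')$ with $\phi(y)=y_1^{14}+y_1^6y_2^2+y_2^4$. The first moments of $B_t$ vanish by parity. Up to constant factors, $B_t$ is described by $|y_1|\le t^{1/14}$ and $|y_2|\le\min(t^{1/4},t^{1/2}|y_1|^{-3})$. Hence $\int_{B_t}y_1^2\asymp t^{1/2}\log(1/t)$ and $\int_{B_t}y_2^2=o(t^{1/2})$, so $s(\eps)=\eps^{1/2}\log(1/\eps)$.

\textbf{A first-order limit.}
Let $D(y,y')=(G(y)-G(y'))^2+|y-y'|^8$ with $G(y)=y_2^2-y_1^3$. The part of $B_t$ with $y_1\le2t^{1/6}$ lies in $\{|y_1|\le2t^{1/6},\ |y_2|\le3t^{1/4}\}$ and contributes $O(t^{7/12})$ to $\int_{B_t}|y_1|$. For $2t^{1/6}\le y_1\le t^{1/8}$, the vertical section of $B_t$ has length $O(t^{1/2}y_1^{-3/2})$, and this order is attained for $y_1\le t^{1/8}/2$. Thus $\int_{B_t}y_1\asymp\int_{B_t}|y_1|\asymp t^{9/16}$. On $B_t$ we have $|y|^2\le2t^{1/8}|y_1|+t^{1/2}$, and $B_t$ has area $O(t^{1/4})$, so the second moments are $o(t^{9/16})$. Therefore $\kappa=9/16$ and $a=0$. The limit is a non-zero multiple of $\rho\,\partial_1f$, even though $D$ is symmetric.

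\textbf{A sub-Laplacian.}
Let $\M$ be the quotient of the three-dimensional Heisenberg group by a lattice $\Gamma$ acting on the left. In exponential coordinates $(v,w)\in\R^2\times\R$, put $\phi=|v|^4+w^2$, and let $D(x,y)=\min_{\gamma\in\Gamma}\phi(x^{-1}\gamma y)$. Then $\ker g$ is the contact distribution, spanned by the left-invariant fields $X_1,X_2$. For samples from the Haar measure, Theorems \ref{thm:pointwise} and \ref{thm:subriem} apply with $\kappa=3/2$. Both limits are positive multiples of $-(X_1^2+X_2^2)$.

\section{Conclusion and future work}\label{sec:concl}
Pointwise convergence of the graph Laplacian requires neither symmetry nor non-degeneracy of the divergence. A polynomial lower bound suffices, and a lower bound decaying faster than every power does not. Degeneracy does change the limit, both pointwise and spectrally, as colliding particles show.

The spectral picture is less complete than the pointwise one. Outside the cases of Theorems \ref{thm:spectral} and \ref{thm:subriem} we have only \eqref{eq:sandwich}. Smooth functions need not be dense in Sobolev spaces with singular weights \cite{zhikov}, so there is no reason to expect $\V_0=\V$ in general, and we do not know whether the eigenvalues converge for every analytic divergence. We have not obtained rates, and we have not treated normalized graph Laplacians.

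\begin{thebibliography}{99}
\bibitem{agv} V. I. Arnold, S. M. Gusein-Zade and A. N. Varchenko. \emph{Singularities of Differentiable Maps, Vol.\ II}. Birkh\"auser, 1988.
\bibitem{bn} M. Belkin and P. Niyogi. Towards a theoretical foundation for Laplacian-based manifold methods. \emph{J. Comput. System Sci.} 74, 2008.
\bibitem{bqwz} M. Belkin, Q. Que, Y. Wang and X. Zhou. Toward understanding complex spaces: graph Laplacians on manifolds with singularities and boundaries. \emph{COLT}, 2012.
\bibitem{bs} T. Berry and T. Sauer. Local kernels and the geometric structure of data. \emph{Appl. Comput. Harmon. Anal.} 40, 2016.
\bibitem{bm} E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES} 67, 1988.
\bibitem{bbm} J. Bourgain, H. Brezis and P. Mironescu. Another look at Sobolev spaces. In \emph{Optimal Control and Partial Differential Equations}, IOS Press, 2001.
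\bibitem{bsl} L. Bungert and D. Slep\v cev. Convergence of graph Dirichlet energies and graph Laplacians on intersecting manifolds of varying dimensions. Preprint, 2025.
\bibitem{cgt} J. Calder and N. Garc\'ia Trillos. Improved spectral convergence rates for graph Laplacians on $\eps$-graphs and $k$-NN graphs. \emph{Appl. Comput. Harmon. Anal.} 60, 2022.
\bibitem{chen} J. Chen. Optimal rate of convergence for finite mixture models. \emph{Ann. Statist.} 23, 1995.
\bibitem{cl} R. R. Coifman and S. Lafon. Diffusion maps. \emph{Appl. Comput. Harmon. Anal.} 21, 2006.
\bibitem{clr} G. Comte, J.-M. Lion and J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. \emph{Illinois J. Math.} 44, 2000.
\bibitem{finsler} G. Debaussart-Joniec, T. Blanchard and A. Kalogeratos. A Finslerian approach for embedding directed data. arXiv:2609.37649, 2026.
\bibitem{divol} V. Divol. Spectral stability of empirical metric-measure Laplacians. arXiv:2608.23150, 2026.
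\bibitem{feydy} J. Feydy, T. S\'ejourn\'e, F.-X. Vialard, S. Amari, A. Trouv\'e and G. Peyr\'e. Interpolating between optimal transport and MMD using Sinkhorn divergences. \emph{AISTATS}, 2019.
\bibitem{glv} N. Garc\'ia Trillos, C. Li and R. Venkatraman. Minimax rates for the estimation of eigenpairs of weighted Laplace--Beltrami operators on manifolds. arXiv:2506.00171, 2025.
\bibitem{gts} N. Garc\'ia Trillos and D. Slep\v cev. A variational approach to the consistency of spectral clustering. \emph{Appl. Comput. Harmon. Anal.} 45, 2018.
\bibitem{gn} N. Garofalo and D.-M. Nhieu. Isoperimetric and Sobolev inequalities for Carnot--Carath\'eodory spaces and the existence of minimal surfaces. \emph{Comm. Pure Appl. Math.} 49, 1996.
\bibitem{hal} M. Hein, J.-Y. Audibert and U. von Luxburg. Graph Laplacians and their convergence on random neighborhood graphs. \emph{J. Mach. Learn. Res.} 8, 2007.
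\bibitem{hormander} L. H\"ormander. Hypoelliptic second order differential equations. \emph{Acta Math.} 119, 1967.
\bibitem{kileel} J. Kileel, A. Moscovich, N. Zelesko and A. Singer. Manifold learning with arbitrary norms. \emph{J. Fourier Anal. Appl.} 27, 2021.
\bibitem{lavenant} H. Lavenant, J. Luckhardt, G. Mordant, B. Schmitzer and L. Tamanini. The Riemannian geometry of Sinkhorn divergences. \emph{Ann. Inst. H. Poincar\'e C}, 2025.
\bibitem{lm} G. Lebeau and L. Michel. Spectral analysis of hypoelliptic random walks. \emph{J. Inst. Math. Jussieu} 14, 2015.
\bibitem{lv} F. L\'eger and F.-X. Vialard. A geometric Laplace method. arXiv:2212.04376, 2022.
\bibitem{pal} S. Pal. Asymptotics of the graph Laplace operator near an isolated singularity. arXiv:2512.13314, 2025.
\bibitem{thj} D. Ting, L. Huang and M. I. Jordan. An analysis of the convergence of graph Laplacians. \emph{ICML}, 2010.
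\bibitem{watanabe} S. Watanabe. \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press, 2009.
\bibitem{xu} L. Xu. On the convergence of graph Laplacians with a symmetric divergence. arXiv:2607.05892, 2026.
\bibitem{xs} L. Xu and A. Singer. Manifold learning in metric spaces. Preprint, 2025.
\bibitem{zhikov} V. V. Zhikov. Weighted Sobolev spaces. \emph{Sb. Math.} 189, 1998.
\end{thebibliography}

\appendix

\section{Proofs for Section \ref{sec:conv}}\label{app}

\subsection{Pointwise convergence (Theorem \ref{thm:pointwise})}
Write $\phi:=D(x,\cdot)$ in the chart, and let $B$ be a small closed Euclidean ball around $0$ on which $\phi$ is smooth. Outside $B$ we have $D(x,\cdot)\ge c$. For a polynomial $q$ and $t>0$, set
\[
V_q(t):=\int_{B\cap\{\phi\le t\}}q\,dy .
\]
For small $t$ this is $\int_{B_t}q\,dy$.

We use the theorem of Comte, Lion and Rolin \cite{clr} in the following form. If $Y\subset\R\times\R^n$ is a bounded semialgebraic set, then the Lebesgue measure of the fiber $Y_t$ is a polynomial in finitely many globally subanalytic functions of $t$ and their logarithms. Such functions have convergent Puiseux expansions at $0^+$. So for small $t>0$ the measure has the form
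\begin{equation}\label{eq:puiseux}
t^{-e}\sum_{i=0}^JF_i(t^{1/e})\log^i(1/t),
\end{equation}
where $e\ge1$ is an integer and the $F_i$ are convergent power series. Functions of this form make up a vector space. Suppose one of them tends to $0$ as $t\to0^+$. Then all powers of $t$ in it are positive, so its derivative is $O(1/t)$. Moreover, it either vanishes for small $t$ or is asymptotic to a non-zero multiple of $t^\kappa\log^j(1/t)$, with $\kappa>0$ rational and $j\ge0$ an integer.

\begin{proof}[Proof of Proposition \ref{prop:moments}]
\textbf{1. Reduction to a polynomial.}
Let $\tilde\phi$ be the Taylor polynomial of $\phi$ of degree $K(m+3)$. As $D$ has type $K$,
\[
|\phi-\tilde\phi|\le C|y|^{K(m+3)+1}\le C|y|\,\phi^{m+3}.
\]
After shrinking $B$, we have $|\phi-\tilde\phi|\le\phi^{m+3}\le\phi/2$ on $B$. Define $\tilde V_q$ like $V_q$, with $\tilde\phi$ in place of $\phi$. For small $t$ it does not depend on the radius of $B$, and it tends to $0$. It is the difference of the measures of the two semialgebraic sets
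\[
\{(y,z)\in B\times\R:\ \tilde\phi(y)\le t,\ 0\le z\le\pm q(y)\},
\]
so it has the form \eqref{eq:puiseux}.

On the symmetric difference of $\{\phi\le t\}$ and $\{\tilde\phi\le t\}$ in $B$, we have $\phi\le2t$, and $t$ lies between $\phi$ and $\tilde\phi$. Hence $|\tilde\phi-t|\le(2t)^{m+3}$ there. Since $\tilde V_1'(t)=O(1/t)$, this set has measure $O(t^{m+2})$. Therefore
\begin{equation}\label{eq:compare}
V_q(t)=\tilde V_q(t)+O(t^{m+2}).
\end{equation}

\textbf{2. Choice of $s$.}
Since $\tilde\phi\le C|y|^2$, we have $\tilde V_{y_1^2}(t)\ge ct^{m/2+1}$. Consider the monomials $q$ of degree $1$ or $2$ for which $\tilde V_q$ does not vanish identically near $0$. Let $s(t)=t^\kappa\log^j(1/t)$ be the largest of their leading orders. Then $\kappa\le m/2+1$, so the error in \eqref{eq:compare} is $o(s(t))$. Hence the limits \eqref{eq:ab} exist, are not both zero, and depend only on $\tilde\phi$. The matrix $a$ is positive semidefinite.

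\textbf{3. The degenerate case.}
After a linear change of variables, the chart $y=(v,w)$ is adapted. Since $\phi(v,0)\ge0$, the cubic Taylor term of $\phi$ contains no monomial in $v$ alone. Thus $\phi=g_x(w,w)+O(|w||y|^2+|y|^4)$, and by Young's inequality
\begin{equation}\label{eq:box}
c|w|^2-C|y|^4\le\phi\le C(|v|^4+|w|^2).
\end{equation}
So $B_t$ contains the box $\{|v|\le ct^{1/4},\ |w|\le ct^{1/2}\}$. It follows that
\[
V_1(t)\ge ct^{(2m-k)/4},\qquad V_{|y|^2}(t)\ge ct^{(2m-k+2)/4}.
\]
As $V_{|y|^2}=O(s)$, the second inequality gives the bound on $\kappa$.

Among sets of a given measure, the ball centered at $0$ minimizes $\int|y|^2dy$. Hence $V_{|y|^2}\ge cV_1^{1+2/m}$, and the first inequality gives $tV_1(t)\le Ct^{k/(2m)}V_{|y|^2}(t)=o(s(t))$. On $B_t$ we have $g_x(y,y)\le t+C|y|^3$, and the diameter of $B_t$ tends to $0$. Therefore $\int_{B_t}g_x(y,y)\,dy=o(s(t))$, that is, $\mathrm{tr}(g_xa)=0$. Both matrices are positive semidefinite, so $g_xa=0$.
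\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pointwise}]
\textbf{1. The mean.}
Let $q$ be a monomial of degree $1$ or $2$, and put $\ell(q):=\lim_{t\to0}V_q(t)/s(t)$. For all $t>0$ we have $|V_q(t)|\le Ct^\kappa(1+|\log t|)^j$. So for small $\eps$, the same bound holds for $|V_q(\eps t)|/s(\eps)$. Fubini's theorem and dominated convergence give
\begin{equation}\label{eq:layer}
\frac1{s(\eps)}\int_Bh(\phi/\eps)\,q\,dy=-\int_0^\infty h'(t)\frac{V_q(\eps t)}{s(\eps)}\,dt\to-\ell(q)\int_0^\infty h'(t)t^\kappa dt=M_\kappa\,\ell(q).
\end{equation}
With all coefficients evaluated at $x$, Taylor's theorem gives
\[
(f(x)-f(y))\rho(y)=-\rho\,\nabla f\cdot y-\tfrac\rho2\,y\cdot\nabla^2f\,y-(\nabla f\cdot y)(\nabla\rho\cdot y)+R(y),
\]
where $R(y)=o(|y|^2)$. Given $\eta>0$, we have $|R|\le\eta|y|^2$ on a neighborhood of $x$, and $h(D(x,\cdot)/\eps)=O(e^{-c/\eps})$ outside it. By \eqref{eq:layer}, the contribution of $R$ is therefore $o(s(\eps))$, and so is that of $\M\setminus B$. Let $Y_i:=h(D(x,x_i)/\eps)(f(x)-f(x_i))$. Applying \eqref{eq:layer} to the other three terms shows that $\E Y_1/s(\eps)$ tends to the right-hand side of \eqref{eq:main}.

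\textbf{2. Concentration.}
The $Y_i$ are i.i.d.\ and $|Y_i|\le C$. By \eqref{eq:layer},
\[
\E Y_1^2\le C\int_Bh(\phi/\eps)|y|^2dy+Ce^{-c/\eps}\le Cs(\eps).
\]
For $\eta\in(0,1)$, Bernstein's inequality yields
\[
\mathbb P\big(|L^{(\eps,N)}f(x)-N\,\E Y_1|>\eta Ns(\eps)\big)\le2e^{-c\eta^2Ns(\eps)}.
\]
For $\eps=\eps_N$ this is summable in $N$, and the Borel--Cantelli lemma finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:explicit}]
We start with part 2. Type $4$ and \eqref{eq:box} give $\phi\asymp|v|^4+|w|^2$, so the Taylor series of $\phi$ has no terms of weight below $4$. Put $\delta:=\eps^{1/4}$ and $\phi^\delta(v,w):=\eps^{-1}\phi(\delta v,\delta^2w)$, defined on $B^\delta:=\{(v,w):(\delta v,\delta^2w)\in B\}$. By Taylor's theorem,
\[
\frac{\phi^\delta-\phi_0}\delta\to\phi_1,\qquad
\big((f(x)-f)\rho\big)(\delta v,\delta^2w)=-\delta\rho\,\nabla_vf\cdot v-\delta^2\Lambda^\delta\quad\text{with }\Lambda^\delta\to\Lambda.
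\]
Both limits are pointwise. On $B^\delta$, the functions $(\phi^\delta-\phi_0)/\delta$ and $\Lambda^\delta$ are bounded by a fixed polynomial in $|v|,|w|$, while $\phi^\delta,\phi_0\ge c(|v|^4+|w|^2)$.

A monomial of weight $4$ has even degree in $v$, so $\int_{B^\delta}h(\phi_0)\,v\,dv\,dw=0$. The substitution has Jacobian $\delta^{2m-k}$. Hence
\[
\frac{\E Y_1}{\delta^{2m-k+2}}=-\int_{B^\delta}\Big(h(\phi^\delta)\Lambda^\delta+\rho\,\frac{h(\phi^\delta)-h(\phi_0)}\delta\,\nabla_vf\cdot v\Big)dv\,dw+o(1).
\]
By the decay of $h$ and $h'$ and dominated convergence, this tends to \eqref{eq:quartic}. The limit is non-zero when $f=|v|^2$ near $x$ and $\rho(x)>0$. Comparing with step 1 of the preceding proof, we conclude that $s(\eps)=\delta^{2m-k+2}$.

For part 1, use normal coordinates $v\in\R^m$ for $g$, in which $\rho=P\cdot(1+O(|v|^2))$. Repeat the computation without the variables $w$, taking $\delta=\eps^{1/2}$, $\phi_0=|v|^2$ and $\phi_1=\frac16T(v,v,v)$. We obtain $s(\eps)=\delta^{m+2}$ and again \eqref{eq:quartic}. Its first term equals $\frac{m_2}2(P\Delta_gf-2g(\grad_gf,\grad_gP))$. For the second term, note that $2h'(|v|^2)\,\nabla f\cdot v$ is the derivative of $h(|v|^2)$ in the direction $\nabla f$. Integration by parts gives
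\[
-\frac P6\int h'(|v|^2)\,T(v,v,v)\,\nabla f\cdot v\,dv=\frac P4\int h(|v|^2)\,T(v,v,\nabla f)\,dv=\frac{m_2P}4\sum_iT(e_i,e_i,\nabla f).\qedhere
\]
\end{proof}

\subsection{Failure beyond finite type (Proposition \ref{prop:sharp})}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
\textbf{1. Construction.}
Let $\sigma_0=0$, and choose $\sigma_n\ge\sigma_{n-1}+1$ such that $\omega(2t)\le t^n$ for $0<t\le e^{-\sigma_n}$. Let $\zeta$ be a smooth convex function with $\zeta=0$ on $(-\infty,0]$ and $\zeta'=1$ on $[1,\infty)$. Set
\[
G(\sigma):=\sum_{n\ge1}\zeta(\sigma-\sigma_n),\qquad\psi(t):=e^{-G(\log(1/t))}.
\]
On $[\sigma_n,\sigma_{n+1}]$ we have $G(\sigma)\le n\sigma$, so $\psi(t)\ge\omega(2t)$ for small $t$. The derivative $G'$ increases to $\infty$ and satisfies $G'(\sigma)\le\sigma$ for $\sigma\ge0$, and the higher derivatives of $G$ are bounded. Hence $\psi$ and all its derivatives vanish faster than any power at $0$, and
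\begin{equation}\label{eq:rapid}
t\psi'(t)/\psi(t)\to\infty\qquad\text{as }t\to0^+.
\end{equation}

Let $R_\theta(y):=|y|+\frac14y\sin(\theta+\log|y|)$. This function is strictly monotone on each side of $0$. It satisfies $\frac34|y|\le R_\theta(y)\le\frac54|y|$ and $R_0(ty)=tR_{\log t}(y)$. The derivatives of $R_0$ grow at most like powers of $1/|y|$, so $\phi:=\psi\circ R_0$ is smooth and flat at $0$. Extend $\phi$ from a neighborhood of $0$ to a smooth function on the circle that is positive away from $0$. Then $\chi(y):=\phi(y)/\sin^2(y/2)$ is smooth, with $\chi(0)=0$. Define
\[
D(y,y'):=\sin^2\Big(\frac{y-y'}2\Big)\big(\chi(y)+\chi(y')\big).
\]
This is a smooth symmetric divergence with $\Sigma=\{0\}$. For small $y\ne0$ we have $D(0,y)=\phi(y)\ge\psi(|y|/2)\ge\omega(|y|)$.

\textbf{2. Oscillation.}
For large $N$, define $t_N$ by $\psi(t_N)=\eps_N$. Then $t_N\to0$, and \eqref{eq:rapid} gives $t_{N+1}/t_N\to1$. So for each $\theta\in\{\pm\pi/2\}$ there is a subsequence along which $\log t_N\to\theta$ modulo $2\pi$. Along it, by \eqref{eq:rapid}, $\phi(t_Nz)/\eps_N$ tends to $0$ if $R_\theta(z)<1$ and to $\infty$ if $R_\theta(z)>1$. It is also at least $\frac34|z|$ when $|z|\ge\frac43$ and $t_Nz$ lies in a fixed small neighborhood of $0$. For smooth $f$, dominated convergence gives
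\[
\frac{\E L^{(\eps_N,N)}f(0)}{Nt_N^2}\to c_\theta f'(0),\qquad c_\theta:=-\frac{h(0)}{2\pi}\int_{\{R_\theta<1\}}z\,dz .
\]
Since $R_{\pi/2}(-1)<1<R_{\pi/2}(1)$, we have $c_{\pi/2}>0$. In the same way, $c_{-\pi/2}<0$.

As $\psi$ is flat, $t_N\ge N^{-1/10}$ for large $N$. By Hoeffding's inequality and Borel--Cantelli, the same limits hold almost surely without the expectation. Take $f=\sin$. Then $L^{(\eps_N,N)}f(0)$ changes sign infinitely often, so the limit of $L^{(\eps_N,N)}f(0)/(Ns_N)$ is $0$. This forces $t_N^2/s_N\to0$ along our subsequences. The limit is then $0$ for every smooth $f$.
\end{proof}

\subsection{Spectral convergence (Theorems \ref{thm:spectral} and \ref{thm:subriem})}
Assumption \ref{as:spec} is in force. We write $\eps=\eps_N$ and $r=\sqrt{\eps_N}$. The following construction is from \cite{cgt}.

\begin{lemma}\label{lem:transport}
Almost surely, for large $N$ there are Borel maps $T_N\colon\M\to\{x_1,\dots,x_N\}$ and measures $\tilde\mu_N$ such that $(T_N)_\#\tilde\mu_N=\mu_N$, $d\tilde\mu_N/d\mu\to1$ uniformly, and $\sup_xd_0(x,T_Nx)=o(r)$.
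\end{lemma}

\begin{proof}
Choose $\eta=\eta_N\to0$ with $\eta^{m+2}Nr^m/\log N\to\infty$. The Voronoi cells $Q$ of a maximal $\eta r$-separated set have diameter at most $2\eta r$ and satisfy $\mu(Q)\ge c(\eta r)^m$. For large $N$ there are at most $N$ cells. By the Chernoff bound, $|\mu_N(Q)/\mu(Q)-1|\le\eta$ for all of them, except with probability at most $2Ne^{-c\eta^{m+2}Nr^m}$. This bound is summable. Let $\tilde\mu_N$ have density $\mu_N(Q)/\mu(Q)$ with respect to $\mu$ on $Q$. Divide each cell into pieces of equal measure, one for each sample in it, and let $T_N$ send each piece to its sample.
\end{proof}

We work on this almost sure event from now on. Then $\|u_N\|_{L^2(\mu_N)}=(1+o(1))\|\bar u_N\|_{L^2(\mu)}$. For $s_N>0$, the quadratic form of $\frac2{Ns_N}\mathcal L^{(\eps,N)}$ in $L^2(\mu_N)$ is
\begin{equation}\label{eq:EN}
\En_N(u_N)=\frac{1+o(1)}{s_N}\iint h\Big(\frac{D(T_Nx,T_Ny)}\eps\Big)\big(\bar u_N(x)-\bar u_N(y)\big)^2d\mu(x)\,d\mu(y).
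\end{equation}
Both $o(1)$ terms are uniform in $u_N$. Call a sequence or subsequence $(u_N)$ \emph{bounded} if $\En_N(u_N)+\|\bar u_N\|_{L^2(\mu)}^2$ is bounded.

\begin{lemma}\label{lem:var}
Let $(\En,\V)$ be a closed non-negative form with $\V$ compactly embedded in $L^2(\mu)$. Let $\mathcal C\subset\V$ be a subspace of continuous functions, with closure $\V_0$ in $\V$. Suppose that:
\begin{enumerate}
\item[(i)] for bounded $(u_N)$, the sequence $(\bar u_N)$ is precompact in $L^2(\mu)$;
\item[(ii)] if moreover $\bar u_N\to u$, then $u\in\V$ and $\En(u)\le\liminf\En_N(u_N)$;
\item[(iii)] $\En_N(u)\to\En(u)$ for $u\in\mathcal C$.
\end{enumerate}
Then \eqref{eq:sandwich} holds for the eigenvalues of $\En_N$. If $\V_0=\V$, we have spectral convergence.
\end{lemma}

\begin{proof}
By polarization, $\En_N\to\En$ and $\|\cdot\|_{L^2(\mu_N)}\to\|\cdot\|_{L^2(\mu)}$ uniformly on the unit sphere of each finite-dimensional subspace of $\mathcal C$. The min-max principle gives $\limsup\lambda_i^N\le\lambda_i(\mathcal C)=\lambda_i(\V_0)$.

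Now suppose that $\lambda_i^N\to\lambda<\infty$ along a subsequence, and let $u_N^0,\dots,u_N^i$ be orthonormal eigenvectors for $\lambda_0^N,\dots,\lambda_i^N$. By (i), along a further subsequence they converge to orthonormal functions $u^0,\dots,u^i$. By (ii), $\En\le\lambda$ on the unit sphere of their span, so $\lambda_i(\V)\le\lambda$.

If $\V_0=\V$, the eigenvalues converge, and (ii) gives $\En(u^l)\le\lambda_l(\V)$ for $l\le i$. Suppose inductively that $u^0,\dots,u^{l-1}$ are eigenfunctions for the first $l$ eigenvalues. The minimum of the Rayleigh quotient on their orthogonal complement is $\lambda_l(\V)$. The function $u^l$ attains it, so $u^l$ is an eigenfunction for $\lambda_l(\V)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spectral}]
We apply Lemma \ref{lem:var} with $s_N=m_2r^{m+2}$. The space $\mathcal C$ consists of the smooth functions that are locally constant near $\Sigma$. In a chart, substitute $y=x+rz$ in \eqref{eq:EN}. Apart from the factor $(1+o(1))/m_2$, the integrand with respect to $dx\,dz$ becomes $W_NG_N^2$, where
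\[
W_N(x,z):=h\Big(\frac{D(T_Nx,T_N(x+rz))}{r^2}\Big)\rho(x)\rho(x+rz),\qquad G_N(x,z):=\frac{\bar u_N(x+rz)-\bar u_N(x)}r.
\]
By Taylor's theorem and Lemma \ref{lem:transport}, $W_N\to W(x,z):=h(g_x(z,z))\rho(x)^2$ locally uniformly. This holds across $\Sigma$ as well.

\textbf{1. Compactness.}
Let $(u_N)$ be bounded. Since $h(0)>0$ and $g$ is bounded above, $W_N\ge c$ for $|z|\le c$, for $x$ in a compact subset of the chart and for large $N$. Let $\theta$ be a smooth probability density supported in $\{|z|\le c\}$, and put $\tilde u_N(x):=\int\theta(z)\bar u_N(x+rz)\,dz$. Then
\[
\tilde u_N-\bar u_N=r\int\theta\,G_N\,dz,\qquad\nabla\tilde u_N=-\int\nabla\theta\,G_N\,dz .
\]
So locally $\tilde u_N-\bar u_N\to0$ in $L^2$, and $\tilde u_N$ is bounded in $H^1$. Rellich's theorem gives (i), and every limit point lies in $H^1(\M)$.

\textbf{2. Lower bound.}
Suppose in addition that $\bar u_N\to u$. Then $G_N\to du_x(z)$ in the sense of distributions. On an open set $O$ that is relatively compact in $\{W>0\}$, the sequence $G_N$ is bounded in $L^2(O)$, so it converges weakly there. Thus $\int_OW\,du_x(z)^2\le\liminf\int_OW_NG_N^2$. Cover $\M$, up to a null set, by finitely many disjoint open coordinate patches. Sum over the patches and let $O$ exhaust $\{W>0\}$ in each. We obtain
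\[
\frac1{m_2}\int\Big(\int_{\R^m}h(g_x(z,z))\,du_x(z)^2\,dz\Big)\rho(x)^2dx\le\liminf\En_N(u_N).
\]
For $x\notin\Sigma$, the inner integral equals $m_2(\det g)^{-1/2}\,\nabla u\cdot g^{-1}\nabla u$. For $x\in\Sigma$, we have $h(g_x(z,z))\ge h(0)/2$ on an infinite solid cylinder, so the inner integral is infinite unless $du_x=0$. This proves (ii).

\textbf{3. Upper bound.}
Let $u\in\mathcal C$. If $u(x)\ne u(y)$ and $d_0(x,y)$ is small, then $x$ is close to the support of $du$, which is a compact subset of $\M\setminus\Sigma$. Hence $D(x,y)\ge c\,d_0(x,y)^2$ for all pairs with $u(x)\ne u(y)$. For the restriction of $u$ to the sample, this gives $W_NG_N^2\le C(1+|z|)^2e^{-c|z|^2}$. Also $G_N\to du_x(z)$ pointwise, and pairs at distance bounded below contribute an exponentially small amount. Dominated convergence gives (iii).

\textbf{4. Reduction for the equality $\V_0=\V$.}
By truncation, bounded functions are dense in $\V$. Also, $\V_0$ contains every $u\in\V$ that is locally constant near $\Sigma$. Indeed, take a smooth cutoff $\chi$ equal to $1$ near $\Sigma$ and supported where $u$ is locally constant. Then $\chi u\in\mathcal C$, and $(1-\chi)u$ is an $H^1$ limit of smooth functions supported in a fixed compact subset of $\M\setminus\Sigma$. So it suffices to approximate a bounded $u\in\V$ by elements of $\V$ that are locally constant near $\Sigma$. We may assume $\emptyset\ne\Sigma\ne\M$. Write $\En(u;A)$ for the integral in \eqref{eq:form} restricted to $A\setminus\Sigma$. Then $\En(u;\Sigma_\delta)\to0$ as $\delta\to0$.

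\textbf{5. Case (a).}
Here $\M$ is a circle. Let $\theta$ be a smooth function with integral $1$, supported in $\M\setminus\Sigma$. Let $u_\delta$ agree with $u$ at a fixed point and have derivative
\[
u'\,\ind_{\M\setminus\Sigma_\delta}+\theta\int_{\Sigma_\delta}u'.
\]
This derivative has integral $0$, so $u_\delta$ is well defined. For small $\delta$ it is locally constant near $\Sigma$. Since $\int_{\Sigma_\delta}u'\to\int_\Sigma u'=0$, we have $u_\delta\to u$ in $\V$.

\textbf{6. Case (b).}
The determinant of $g$ relative to $g_0$ is smooth, non-negative and zero on $\Sigma$. It is therefore at most $Cd_0(\cdot,\Sigma)^2$, and so
\[
\int_{\Sigma_{2\delta}}|du|_{g_0}^2dV_0\le C\delta\,\En(u;\Sigma_{2\delta})=o(\delta).
\]
Let $z_1,\dots,z_n$ be a maximal $\delta$-separated subset of $\Sigma$. The hypothesis gives $n\le C/\delta$, and the $d_0$-discs $B(z_i,2\delta)$ have bounded overlap. By Fubini's theorem in polar coordinates, there is a closed disc $O_i$ centered at $z_i$, with radius in $(\delta,2\delta)$, such that the trace of $u$ on $\partial O_i$ is continuous and its range is an interval $I_i$ with
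\[
|I_i|^2\le C\int_{B(z_i,2\delta)}|du|_{g_0}^2dV_0 .
\]
By the Cauchy--Schwarz inequality, $I:=\bigcup_iI_i$ has length $|I|\le(Cn\cdot o(\delta))^{1/2}\to0$. Put $\Theta(t):=\int_0^t\ind_{\R\setminus I}$. Then $\Theta\circ u$ is constant on each circle $\partial O_i$.

Keep only the discs that are maximal under inclusion. Their interiors still cover $\Sigma$. If two small discs meet and neither contains the other, then their boundaries meet. So for each component $U$ of $\bigcup_iO_i$, the function $\Theta\circ u$ takes the same value $c_U$ on all the circles in $U$. Define $u_\delta:=c_U$ on each $U$, and $u_\delta:=\Theta\circ u$ elsewhere. This function lies in $H^1(\M)$, because
\[
(\Theta\circ u-c_U)^\pm\ind_U=\max_{O_i\subset U}\ (\Theta\circ u-c_U)^\pm\ind_{O_i}
\]
is a maximum of finitely many $H^1$ functions. It is locally constant near $\Sigma$ and bounded by $\|u\|_\infty$, and $|u_\delta-u|\le|I|$ outside $\Sigma_{2\delta}$. Hence $u_\delta\to u$ in $L^2(\mu)$. Finally,
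\[
\En(u-u_\delta)\le\En(u;\Sigma_{2\delta})+\En(u;u^{-1}(I)).
\]
The differential of a Sobolev function vanishes almost everywhere on the preimage of a null set. So the finite measure $A\mapsto\En(u;u^{-1}(A))$ on $\R$ is absolutely continuous, and the last term also tends to $0$.

\textbf{7. Case (c).}
Near one component of $\Sigma$, the integrand of $\En$ is comparable to
\[
|y|^{-kl}\big(|\nabla_\xi u|^2+|y|^{-2l}|\nabla_yu|^2\big).
\]
Rescale the tube to have radius $1$. Let $S$ be its unit sphere bundle, and let $u_t$ be the function $(\xi,y)\mapsto u(\xi,ty)$ on $S$. Put $\gamma:=2l+1+k(l-1)$. Since $k-1-kl\le-1$, polar coordinates give
\[
\int_0^1\Big(t^{-\gamma}\|\partial_tu_t\|_{L^2(S)}^2+t^{-1}\|du_t\|_{L^2(S)}^2\Big)dt<\infty .
\]
The first term shows that $u_t$ has a limit $u_0$ in $L^2(S)$ as $t\to0$. The second shows that $du_t\to0$ along some sequence $t\to0$, so $u_0$ is locally constant. If $k\ge2$, then $S$ is connected. If $k=1$, the traces from the two sides agree because $u\in H^1(\M)$. In both cases $u_0$ is constant, which is the last claim of the theorem.

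Hardy's inequality now gives
\[
\int_0^1t^{-\gamma-2}\|u_t-u_0\|_{L^2(S)}^2dt\le\frac4{(\gamma+1)^2}\int_0^1t^{-\gamma}\|\partial_tu_t\|_{L^2(S)}^2dt<\infty.
\]
Let $\chi$ be a smooth cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Subtracting $\chi(|y|/\delta)(u-u_0)$ from $u$ makes it constant near the component. The subtracted function tends to $0$ in $L^2(\mu)$, and its energy is at most
\[
C\,\En(u;\{|y|\le2\delta\})+C\int_\delta^{2\delta}t^{-\gamma-2}\|u_t-u_0\|_{L^2(S)}^2dt\to0.
\]
Doing this for each component completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:subriem}]
We use two standard facts about finitely many smooth sections $X_i$ that span $H$. First, smooth functions are dense in $\V_H$ for the norm $\|u\|_{L^2}+\sum_i\|X_iu\|_{L^2}$ (a consequence of Friedrichs' lemma; see \cite{gn}). Second, under the bracket condition this norm dominates the norm of $H^\sigma(\M)$ for some $\sigma>0$ \cite{hormander}, so $\V_H$ embeds compactly in $L^2(\mu)$. The norm is equivalent to the form norm of $\En_H$, because $A_x$ is continuous in $x$ and positive definite on $H_x^*$. It remains to verify (i)--(iii) of Lemma \ref{lem:var}, with $s_N=\eps^\kappa$ and $\mathcal C=C^\infty(\M)$.

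\textbf{1. Rescaling.}
Let $\delta:=\eps^{1/4}$. In a chart, take a smooth frame $X_1,\dots,X_k$ of $H$ and complete it by $Y_1,\dots,Y_{m-k}$ to a frame of $T\M$. Then $(v,w)\mapsto x+v\cdot X(x)+w\cdot Y(x)$ gives a chart adapted at $x$ that depends smoothly on $x$. The bound $D\ge c\,d_0^4$ is uniform, so the estimates in the proof of Proposition \ref{prop:explicit} hold locally uniformly in $x$. With $y_\delta:=x+\delta v\cdot X(x)+\delta^2w\cdot Y(x)$, they give
\[
D(x,y_\delta)/\eps\asymp|v|^4+|w|^2\ \text{ for $y_\delta$ near $x$},\qquad D(x,y_\delta)/\eps\to\phi_{0,x}(v,w)\ \text{ locally uniformly}.
\]
Near the diagonal $D$ is smooth and non-negative, so $|dD|^2\le CD$ and $\sqrt D$ is Lipschitz there. By Lemma \ref{lem:transport}, uniformly near the diagonal,
\begin{equation}\label{eq:sqrt}
\sqrt{D(T_Nx,T_Ny)/\eps}=\sqrt{D(x,y)/\eps}+o(1).
\end{equation}
Substitute $y=y_\delta$ in \eqref{eq:EN}, and recall that $\eps^\kappa=\delta^{2m-k+2}$. The integrand with respect to $d\mu(x)\,dv\,dw$ becomes $W_NG_N^2$, where $G_N:=(\bar u_N(y_\delta)-\bar u_N(x))/\delta$ and
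\[
W_N\le Ce^{-c(|v|^4+|w|^2)},\qquad W_N\to\rho_x\,h(\phi_{0,x}(v,w))\ \text{ locally uniformly}.
\]
Here $\rho_x$ is the density of $\mu$ at the center of the chart adapted at $x$.

\textbf{2. Upper and lower bounds.}
For smooth $u$, we have $G_N\to\sum_iv_iX_iu$ pointwise and $|G_N|\le C(1+|v|+|w|)$. Distant pairs are again negligible, so dominated convergence gives (iii).

Now let $(u_N)$ be bounded with $\bar u_N\to u$. The map $x\mapsto y_\delta$ equals $x+\delta v\cdot X(x)+O(\delta^2)$ in $C^1$, locally uniformly in $(v,w)$. Changing variables, for each test function $\varphi(x,v,w)$ we find
\[
\int G_N\,\varphi\to-\int u\,\mathrm{div}_x(\varphi\,v\cdot X).
\]
So $G_N\to\sum_iv_iX_iu$ in the sense of distributions. Since $W_N\ge c$ for small $(v,w)$, the limit is square integrable there, and $u\in\V_H$. Weak lower semicontinuity, exactly as in step 2 of the preceding proof, gives (ii).

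\textbf{3. Compactness.}
Choose $t_0>0$ with $h\ge h(0)/2$ on $[0,2t_0]$. Let $\theta\ge0$ be a smooth function on $[0,\infty)$, supported in $[0,t_0]$ and equal to $1$ near $0$. Define the smooth function
\[
\tilde u_N(x):=\frac{\int\theta(D(x,y)/\eps)\,\bar u_N(y)\,d\mu(y)}{\int\theta(D(x,y)/\eps)\,d\mu(y)} .
\]
The denominator and the measure of $O_x:=\{y:D(x,y)\le t_0\eps\}$ are both comparable to $\delta^{2m-k}$.

Let $X$ be a section of $H$ acting in the variable $x$, and let $y\in O_x$. In the chart adapted at $y$, the point $x=(v,w)$ satisfies $|v|\le C\delta$ and $|w|\le C\delta^2$. The Taylor series of $D(\cdot,y)=D(y,\cdot)$ has no terms of weight below $4$. So at $x$, its $v$-derivatives are $O(\delta^3)$ and its $w$-derivatives are $O(\delta^2)$. The $w$-component of $X$ vanishes at $y$, so it is $O(\delta)$ at $x$. Hence $|XD(x,y)|\le C\delta^3$, and $|X\theta(D(x,y)/\eps)|\le C/\delta$.

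The normalized kernel has integral $1$, so its $X$-derivative has integral $0$. Therefore
\[
|X\tilde u_N(x)|^2+\frac{|\tilde u_N(x)-\bar u_N(x)|^2}{\delta^2}\le\frac C{\delta^{2m-k+2}}\int_{O_x}\big(\bar u_N(y)-\bar u_N(x)\big)^2d\mu(y).
\]
By \eqref{eq:sqrt} and the choice of $t_0$, the integral of the right-hand side over $x$ is at most $C\En_N(u_N)$ for large $N$. For bounded $(u_N)$, the sequence $\tilde u_N$ is thus bounded in $\V_H$, and $\tilde u_N-\bar u_N\to0$ in $L^2(\mu)$. The compact embedding of $\V_H$ gives (i).
\end{proof}

\end{document}
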